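# THE DIMENSION OF THE EFFICIENT SET OF RANDOM MULTICRITERIA LOCATION PROBLEMS WITH RECTILINEAR NORM IN $\boldsymbol{R}^n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the dimension of the efficient set of a rectilinear location problem with $m$ demand points in $\boldsymbol{R}^n$. The points are independent and identically distributed, with independent, continuously distributed coordinates. For even $m$, the efficient set has an interior point almost surely. For odd $m\to\infty$ and $n=m\log m+(\xi_0+o(1))m$, we prove that it has one with limiting probability $1-\exp(-\sinh e^{-\xi_0})$. Outside this critical range of $n$, we give an exact formula for the dimension which holds with probability tending to one.

2020 *Mathematics Subject Classification.* 90B85, 90C29, 60C05.
*Key words and phrases.* location problem, rectilinear norm, efficient set, weighted median, Poisson limit.

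**1. Introduction.** Let $D\equiv\{\boldsymbol d_1,\dots,\boldsymbol d_m\}$ be a set of $m\ge3$ demand points $\boldsymbol d_i\equiv(d_i^1,\dots,d_i^n)^T\in\boldsymbol R^n$, and put $M\equiv\{1,\dots,m\}$ and $J\equiv\{1,\dots,n\}$. Throughout, $D$ is *in general position*: for each $j\in J$, the numbers $d_1^j,\dots,d_m^j$ are distinct. Placing one facility close to all demand points leads to the multicriteria problem

$$\text{(P)}\qquad \min_{\boldsymbol x\in\boldsymbol R^n}\ \boldsymbol f(\boldsymbol x)\equiv(\|\boldsymbol x-\boldsymbol d_1\|_1,\dots,\|\boldsymbol x-\boldsymbol d_m\|_1)^T .$$

Its *efficient set* $E(D)$ consists of the locations at which no distance can be decreased without increasing another. With each weight vector $\boldsymbol\lambda\equiv(\lambda_1,\dots,\lambda_m)^T>\boldsymbol 0$ we associate the minisum problem

$$(\mathrm P_{\boldsymbol\lambda})\qquad \min_{\boldsymbol x\in\boldsymbol R^n}\ \sum_{i\in M}\lambda_i\|\boldsymbol x-\boldsymbol d_i\|_1 ,$$

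whose optimal set is written $S^*(\boldsymbol\lambda)$.

The set $E(D)$ is constructed in [2] for $n=2$. For $n=3$, Kon [14] describes it as a union of boxes and recovers it from its frame, the union of its one-dimensional boxes. An $O(m\log m)$ construction for $n=3$ is given in [3], and efficient points for general norms are characterized in [6]. In this article, we ask how large the dimension of these boxes can be. In particular, when does $E(D)$ have an interior point?

For even $m$ it always has one. For odd $m$, let $c_i$ be the number of coordinates in which $\boldsymbol d_i$ has the median value, and put $c(D)\equiv\min_i c_i$. Doubling the weight of one demand point shows that $\dim E(D)\ge n-c(D)$. The difficulty is to decide whether other real weights do better.

We settle this for random demand points with independent, continuously distributed coordinates, as $m\to\infty$ through odd numbers. If $|n/m-\log m|\to\infty$, then

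$$\dim E(D)=n-c(D)$$

with probability tending to one. If $n/m-\log m\to\xi_0$, this formula fails with positive limiting probability. Indeed, with $\alpha\equiv e^{-\xi_0}$, the coupon collector theorem [7] gives $\Pr(c(D)=0)\to1-e^{-\alpha}$, whereas we prove

$$\Pr(\dim E(D)=n)\to1-e^{-\sinh\alpha}.$$

In this critical range we also find the limiting distribution of the number of $n$-dimensional boxes in $E(D)$, for both parities of $m$.

To our knowledge, these questions have not been considered before. The closest results we know concern an asymmetric tropical distance. For that distance, Comăneci and Joswig [4] bound the dimension of the equally weighted minisum set by $\gcd(m,n)-1$, and Cox and Curiel [5] determine which sets arise as the weights vary. Poisson limits in a critical dimension are obtained in [9] for a different object, the coordinatewise dominated points of a random sample.

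In section 2, we express $\dim E(D)$ through the coordinate orders and find its least possible value. In section 3, we describe the weights for which a random order is likely to have a non-unique weighted median. In section 4, we prove the limit theorems. Section 5 contains our conclusions.

**2. Optimal sets of $(\mathrm P_{\boldsymbol\lambda})$.** In this section, the demand points are not random. We start from a known result.

**Theorem 1.** (See [10]; for $n=3$, also [14, Theorem 1].) $E(D)=\bigcup_{\boldsymbol\lambda>\boldsymbol 0}S^*(\boldsymbol\lambda)$.

Indeed, by [10], the efficient solutions of a multicriteria linear program are exactly the minimizers of the positively weighted sums of its criteria. One applies this to the minimization of $\boldsymbol z$ over the polyhedron $\{(\boldsymbol x,\boldsymbol z):\boldsymbol z\ge\boldsymbol f(\boldsymbol x)\}$.

As in [14], a *box* is a product $F^1\times\dots\times F^n$, where each $F^j$ consists of one of the numbers $d_i^j$, $i\in M$, or is the closed interval between two consecutive ones. A box of dimension $n$ is called *full*. Let $N(D)$ be the number of full boxes contained in $E(D)$.

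An *order* is a list of the elements of $M$ without repetition. Let $\pi_j$ be the order which lists the indices $i$ by increasing $d_i^j$. We write $\lambda(A)\equiv\sum_{i\in A}\lambda_i$, and say that $\boldsymbol\lambda$ *halves* an order if some initial segment $A$ of it satisfies $\lambda(A)=\lambda(M)/2$. Such a segment is unique. We put

$$U(\boldsymbol\lambda)\equiv|\{j\in J:\boldsymbol\lambda\text{ does not halve }\pi_j\}|.$$

**Lemma 1.** *We have*

$$\dim E(D)=n-\min_{\boldsymbol\lambda>\boldsymbol0}U(\boldsymbol\lambda).$$

*The full boxes in $E(D)$ are the sets $S^*(\boldsymbol\lambda)$ with $U(\boldsymbol\lambda)=0$. The weight vectors which give a fixed full box form a convex set.*

*Proof.* The objective function of $(\mathrm P_{\boldsymbol\lambda})$ is the sum of the functions $g_j(x^j)\equiv\sum_i\lambda_i|x^j-d_i^j|$. The successive slopes of $g_j$ are $2\lambda(A)-\lambda(M)$, where $A$ runs through the initial segments of $\pi_j$, and they increase strictly. If $\boldsymbol\lambda$ halves $\pi_j$, the minimizers of $g_j$ form the interval on which the slope is zero. Otherwise, the only minimizer is one of the $d_i^j$.

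Hence $S^*(\boldsymbol\lambda)$ is a box of dimension $n-U(\boldsymbol\lambda)$. There are finitely many boxes, and an interior point of a full box lies in no other box, so Theorem 1 gives the first two assertions. Finally, $S^*(\boldsymbol\lambda)$ is a prescribed full box if and only if $n$ prescribed slopes vanish. These conditions are linear in $\boldsymbol\lambda$. □

For $K\subset M$, let $\boldsymbol\lambda_K$ have components $2$ on $K$ and $1$ elsewhere.

**Theorem 2.** *If $m$ is even, then $\dim E(D)=n$. If $m$ is odd, then*

$$\dim E(D)\ge n-c(D)\ge n-\lfloor n/m\rfloor .$$

*For every odd $m$ and every $n$, some $D$ in general position has $\dim E(D)=n-\lfloor n/m\rfloor$.*

*Proof.* For even $m$, equal weights halve every order. Let $m$ be odd. If $i$ occupies position $h$ in an order, then the $\boldsymbol\lambda_{\{i\}}$-weights of the initial segments are all the integers $0,\dots,m+1$ except $h$. Therefore

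$$U(\boldsymbol\lambda_{\{i\}})=c_i. \tag{1}$$

Since $\sum_ic_i=n$, both inequalities follow.

For the last assertion, take any $\boldsymbol\lambda>\boldsymbol0$ and divide a circle into consecutive arcs of lengths $\lambda_1,\dots,\lambda_m$. The $m$ division points correspond to the cyclic shifts of $(1,\dots,m)$. A shift is halved exactly when the antipode of its division point is also a division point. Thus the number of halved shifts is even, and at least one shift is not halved. If $\pi_1,\dots,\pi_n$ contain each shift at least $\lfloor n/m\rfloor$ times, then $U(\boldsymbol\lambda)\ge\lfloor n/m\rfloor$ for every $\boldsymbol\lambda>\boldsymbol 0$. □

**3. Properties of halving weights.** In this section, we fix $\boldsymbol\lambda>\boldsymbol0$ and consider one uniformly random order $\pi$. Let $H$ be the event that $\boldsymbol\lambda$ halves $\pi$, and put

$$p=p(\boldsymbol\lambda)\equiv\Pr(H),\qquad q=q(\boldsymbol\lambda)\equiv1-p,\qquad W\equiv\lambda(M)/2 .$$

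The sets of weight $W$ form a Sperner family closed under complementation. Bollobás's inequality for such families [1] gives $q\ge1/m$ for odd $m$, as does the preceding proof. We need to know the structure of $\boldsymbol\lambda$ when $p$ is bounded away from zero, and when it is close to one.

On $H$, write $\pi=(a_1,\dots,a_s,b_1,\dots,b_{s'})$, where $A\equiv\{a_1,\dots,a_s\}$ and $B\equiv\{b_1,\dots,b_{s'}\}$ both have weight $W$. Given $H$ and $A$, the two lists are independent uniformly random orderings of $A$ and $B$. Consider the equation

$$\lambda_{a_1}+\dots+\lambda_{a_\ell}=\lambda_{b_1}+\dots+\lambda_{b_{\ell'}},\qquad \ell,\ell'\ge1. \tag{2}$$

It has the solution $(s,s')$. Since both sides increase strictly, it has a least solution, which we denote by $(G,G')$. The next lemma applies Kac's return time argument [11] to cyclic shifts, in the manner of Katona's circle method [13].

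**Lemma 2.** *If $p>0$, then $\mathbb E[G+G'-2\mid H]\le2q/p$.*

*Proof.* Let $T$ move the first element of an order to the end. If $\pi$ is halved and $1\le\ell<G$, then

$$T^\ell\pi=(a_{\ell+1},\dots,a_s,b_1,\dots,b_{s'},a_1,\dots,a_\ell).$$

An initial segment of weight $W$ in this order would have to end at some $b_{\ell'}$. This would give (2), contrary to $\ell<G$. So $T^\ell\pi$ is not halved.

The pair $(\pi,\ell)$ can be recovered from $T^\ell\pi$ by applying $T^{-1}$ until a halved order first appears. Thus $(\pi,\ell)\mapsto T^\ell\pi$ is an injection into the set of orders which are not halved, and $p\,\mathbb E[G-1\mid H]\le q$. Interchanging the two lists is a bijection of the halved orders which interchanges $G$ and $G'$. Hence the same bound holds for $G'$. □

**Lemma 3.** *For any $\varepsilon,\delta\in(0,1)$ there exist $L$ and $m_0$ with the following property. If $m\ge m_0$ and $p\ge\varepsilon$, then all but at most $\delta m$ components of $\boldsymbol\lambda$ belong to a set of at most $L$ numbers.*

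*Proof.* Put $t\equiv\lceil16/(\varepsilon\delta)\rceil$ and $m_0\equiv4t/\delta$, and take an integer $L>32t^2/\delta^2$. Let $Z$ be the set of indices $i$ such that at most $m/L$ components equal $\lambda_i$. Fewer than $L$ values occur outside $Z$, so it suffices to show $|Z|\le\delta m$. Suppose the contrary. All probabilities below are conditional on $H$.

Let $F$ be the event that $|A\cap Z|\ge|Z|/2$ and $a_1\in Z$. By the symmetry between $A$ and $B$, the first condition has probability at least $1/2$. Given the first, the second has probability at least $\delta/2$. Hence $\Pr(F)\ge\delta/4$. By Lemma 2 and Markov's inequality,

$$\Pr(\max\{G,G'\}>t)\le\frac2{\varepsilon t}\le\frac\delta8 .$$

Now fix $A$ with $|A\cap Z|\ge|Z|/2$, so that $s\ge\delta m/2$. Fix $\ell\le t$ and $\ell'\le\min\{t,s'\}$, and condition on $a_2,\dots,a_\ell,b_1,\dots,b_{\ell'}$. Equation (2) allows only one value of $\lambda_{a_1}$, and at most $m/L$ elements of $Z$ have that weight. The index $a_1$ is uniform on $s-\ell+1\ge\delta m/4$ elements. So the probability that $a_1\in Z$ and (2) holds is at most $4/(L\delta)$. Summing over $\ell$ and $\ell'$, we obtain

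$$\Pr(F)\le\frac\delta8+\frac{4t^2}{L\delta}<\frac\delta4,$$

a contradiction. □

The *excess* of a vector $\boldsymbol\lambda$ of positive integers is $k\equiv\lambda(M)-m$. Let $\Omega_k$ be the set of such vectors with excess $k$, and put

$$\Omega\equiv\bigcup\{\Omega_k:\ 0\le k\le m/15,\ m+k\text{ even}\}.$$

**Lemma 4.** *If $q\le1/100$, then $\boldsymbol\lambda$ is a positive multiple of a member of $\Omega$.*

*Proof.* Put $\beta\equiv2/99$. By Lemma 2, there is a set $A$ of weight $W$ such that

$$\mathbb E[G+G'-2\mid H,A]\le\beta. \tag{3}$$

We condition on $H$ and this $A$ throughout. The left side of (3) is unchanged if $A$ and $B$ are interchanged. We shall use twice the inequality

$$\sum_{1\le\ell\le y}\Bigl(1-\frac\ell y\Bigr)\ge\frac{y-1}2\qquad(y>0), \tag{4}$$

in which the difference of the two sides is $(y-\lfloor y\rfloor)(\lfloor y\rfloor+1-y)/(2y)$.

(i) First, we show that one value predominates. If $\lambda_{a_1}\ne\lambda_{b_1}$, then $G+G'\ge3$. Hence $\Pr(\lambda_{a_1}\ne\lambda_{b_1})\le\beta$. Since $a_1$ and $b_1$ are independent, each of $\lambda_{a_1}$ and $\lambda_{b_1}$ takes some value with probability at least $1-\beta$. These two values coincide, because $(1-\beta)^2>\beta$. After scaling, at most $\beta s$ elements of $A$ and at most $\beta s'$ elements of $B$ have weight different from $1$.

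(ii) Next, we show that all weights are now integers. Otherwise, let $\zeta$ and $\zeta'$ be the proportions of non-integer weights in $A$ and $B$. We may assume $\zeta'\le\zeta$, so that $0<\zeta\le\beta$.

Condition on the event that $\lambda_{a_1}$ is not an integer, which has probability $\zeta$. If $G+G'-2<\ell$, then $G,G'\le\ell$. By (2), some element other than $a_1$, among the first $\ell$ elements of one of the two lists, then has a non-integer weight. Each of these elements has such a weight with conditional probability at most $\zeta$. Hence $G+G'-2\ge\ell$ with conditional probability at least $1-2\ell\zeta$. By (3), and (4) with $y=1/(2\zeta)$,

$$\beta\ge\frac\zeta2\Bigl(\frac1{2\zeta}-1\Bigr)\ge\frac14-\frac\beta2,$$

which is false.

(iii) Finally, we bound the excess $k$. The number $m+k=2\lambda(A)$ is even. Interchanging $A$ and $B$ if necessary, we assume $s\le s'$.

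For $i\in A$, put $y_i\equiv s'\lambda_i/W\le s'$. For $\ell\le s'$, the sum $\lambda_{b_1}+\dots+\lambda_{b_\ell}$ has mean $\ell W/s'$. By Markov's inequality, it is smaller than $\lambda_i$ with probability at least $1-\ell/y_i$. If this happens and $a_1=i$, then $G'>\ell$. By independence and (4),

$$\mathbb E[G'-1\mid a_1=i]\ge(y_i-1)/2 .$$

The set $A_2\equiv\{i\in A:\lambda_i\ge2\}$ has at most $\beta s$ elements, and $\lambda(A_2)\ge W-s\ge k/2$. Therefore

$$\beta\ge\frac1s\sum_{i\in A_2}\frac{y_i-1}2\ge\frac12\Bigl(\frac k{m+k}-\beta\Bigr).$$

Thus $k/(m+k)\le2/33$, and $k\le2m/31<m/15$. □

**Lemma 5.** *If $\boldsymbol\lambda\in\Omega$ has excess $k$, then*

$$\frac km\Bigl(1-\frac k{m-1}\Bigr)\le q\le\frac km .$$

*Proof.* Say that $i$ *covers* an integer $y$ in a list if the total weight preceding $i$ lies strictly between $y-\lambda_i$ and $y$. An integer between $0$ and the weight of the whole list is either the weight of an initial segment or is covered by exactly one element.

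Consider a uniformly random ordering of a subset of $M$ with $m'$ elements. Given the relative order of the others, $i$ has $m'$ equally likely places, and the weights preceding these places are distinct integers. So $i$ covers $y$ with probability at most $(\lambda_i-1)/m'$, and $y$ is covered with probability at most $k/m'$. Taking the whole of $M$ and $y=W$ gives the upper bound.

The same insertion argument gives the identity

$$q=\frac1m\sum_{i\in M}\ \sum_{y=W-\lambda_i+1}^{W-1}\Pr\bigl(\text{a random ordering of }M\setminus\{i\}\text{ has an initial segment of weight }y\bigr).$$

Since $\lambda_i\le k+1\le W+1$, every $y$ here lies in $[0,2W-\lambda_i]$. There are $k$ terms, and each is at least $1-k/(m-1)$. □

**4. Efficient sets for random demand points.** In this section, the $d_i^j$ are independent, and $d_i^j$ has a continuous distribution function which depends only on $j$. Then $D$ is almost surely in general position, and $\pi_1,\dots,\pi_n$ are independent uniformly random orders. For fixed $\boldsymbol\lambda$, the variable $U(\boldsymbol\lambda)$ is binomial with parameters $n$ and $q(\boldsymbol\lambda)$.

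We let $m\to\infty$ with $n=n(m)$, and put

$$\mu\equiv n/m,\qquad \xi\equiv\mu-\log m,$$

where logarithms are natural. An event holds *with high probability* (whp) if its probability tends to one.

We first reduce the continuum of weights to the finite set $\Omega$. The proof uses two known ideas. One is to sort vectors by the probability that they satisfy a random linear equation, as in the study of singular random matrices [12]. The other is to determine a candidate from a small part of the sample and test it on the rest, as in sample compression [8].

**Lemma 6.** *Suppose that $\mu\ge\frac12\log m$. Then whp every $\boldsymbol\lambda>\boldsymbol0$ with $U(\boldsymbol\lambda)\le\mu$ is a positive multiple of a member of $\Omega$.*

*Proof.* Fix $\rho\in(0,1)$, and let $V\subset\boldsymbol R^m$ be a non-random linear subspace of dimension $d$. We claim that

$$\Pr\bigl(\text{some positive }\boldsymbol\lambda\in V\text{ has }p(\boldsymbol\lambda)\le\rho\text{ and }U(\boldsymbol\lambda)\le\mu\bigr)\le\rho^n\,e^{5nd/m+o(n)}, \tag{5}$$

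where the term $o(n)$ does not depend on $V$.

For $j\in J$ and $1\le s<m$, let $\varphi_{j,s}$ be the linear form $\boldsymbol\nu\mapsto2\nu(A)-\nu(M)$ on $V$, where $A$ consists of the first $s$ elements of $\pi_j$. A *certificate* is a set of at most $d$ pairs $(j,s)$. Since $nm+1=\mu m^2+1\le(\mu+1)e^{4\mu}\le e^{5\mu}$, there are at most $(nm+1)^d\le e^{5nd/m}$ certificates.

For a certificate, let $V_0\subset V$ be the common kernel of its forms. If $V_0$ contains a positive vector $\boldsymbol\nu$ with $p(\boldsymbol\nu)\le\rho$, select one by a rule which depends only on $V_0$. The selection is independent of the orders not named in the certificate, of which there are at least $n-m$. Hence the probability that a vector $\boldsymbol\nu$ is selected and satisfies $U(\boldsymbol\nu)\le\mu$ is at most

$$\binom n{\lfloor\mu\rfloor}\rho^{\,n-m-\mu}\le(em)^\mu\rho^{\,n-m-\mu}=\rho^ne^{o(n)} .$$

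Now suppose that $\boldsymbol\lambda$ is as in (5). Among the forms $\varphi_{j,s}$ which vanish at $\boldsymbol\lambda$, choose a basis of their span. This gives a certificate with $\boldsymbol\lambda\in V_0$, so some $\boldsymbol\nu$ is selected for it. Every form $\varphi_{j,s}$ vanishing at $\boldsymbol\lambda$ also vanishes at $\boldsymbol\nu$, whence $U(\boldsymbol\nu)\le U(\boldsymbol\lambda)\le\mu$. Summing over all certificates proves (5).

First, apply (5) with $V=\boldsymbol R^m$ and $\rho=e^{-6}$. The bound is $e^{-n+o(n)}$, so whp no $\boldsymbol\lambda$ with $p(\boldsymbol\lambda)\le e^{-6}$ has $U(\boldsymbol\lambda)\le\mu$.

Next, take $L$ from Lemma 3 for $\varepsilon=e^{-6}$ and $\delta=1/1000$. Color $M$ with colors $0,1,\dots,L$, using color $0$ at most $\delta m$ times. The vectors which are constant on each of the classes $1,\dots,L$ form a subspace of dimension at most $\delta m+L$. There are at most $(L+1)^m=e^{o(n)}$ such subspaces, and for large $m$ they contain every $\boldsymbol\lambda$ with $p(\boldsymbol\lambda)\ge e^{-6}$. Applying (5) to each with $\rho=0.99\le e^{-1/100}$ gives a total probability of at most $e^{-n/200+o(n)}$.

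Thus whp every $\boldsymbol\lambda$ with $U(\boldsymbol\lambda)\le\mu$ has $p(\boldsymbol\lambda)>0.99$, and Lemma 4 applies. □

We also need a counting estimate. For $1\le k\le m/15$, put

$$\theta_k\equiv1-\frac k{m-1}\ge\frac9{10},\qquad w_k\equiv\frac{3^kk^{k/10}}{k!}.$$

The series $\sum_kw_kz^k$ converges for every $z$. By Lemma 5, a member of $\Omega$ with excess $k$ has $nq\ge k\theta_k\mu$. Moreover,

$$|\Omega_k|=\binom{m+k-1}k\le\frac{(16m/15)^k}{k!},\qquad \frac{k\log m}{m-1}=\frac{k\log k+k\log(m/k)}{m-1}\le\frac{\log k}{10}+1 .$$

Since $\mu=\log m+\xi$ and $16e/15<3$, it follows that

$$|\Omega_k|\,e^{-k\theta_k\mu}\le w_k\,e^{-k\theta_k\xi}. \tag{6}$$

In particular, the right side of (6) bounds the expected number of members of $\Omega$ with excess $k$ and $U(\boldsymbol\lambda)=0$.

**Theorem 3.** *Let $D$ be random as above, and let $m\to\infty$ through numbers of one parity.*

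(a) *Suppose that $\xi\to\xi_0\in\boldsymbol R$, and put $\alpha\equiv e^{-\xi_0}$. Then, in distribution,*

$$N(D)\to\mathrm{Poisson}(\sinh\alpha)\quad(m\text{ odd}),\qquad N(D)-1\to\mathrm{Poisson}(\cosh\alpha-1)\quad(m\text{ even}).$$

*Moreover, whp every full box in $E(D)$ is $S^*(\boldsymbol\lambda)$ for some $\boldsymbol\lambda\in\{1,2\}^m$.*

(b) *If $\xi\to\infty$, then whp $N(D)=0$ for odd $m$ and $N(D)=1$ for even $m$.*

*Proof.* Let $X$ be the number of members of $\Omega$ with positive excess and $U(\boldsymbol\lambda)=0$. Distinct members of $\Omega$ are not proportional, because each has least component $1$. If two of them gave the same full box, then by Lemma 1 the segment between them would contain infinitely many non-proportional vectors with $U=0$. By Lemma 6, whp this does not occur. Hence, by Lemmas 1 and 6, whp $N(D)=X$ for odd $m$ and $N(D)=X+1$ for even $m$.

If $\xi\to\infty$, then (6) gives $\mathbb EX\le\sum_{k\ge1}w_ke^{-0.9k\xi}\to0$. This proves (b).

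For (a), fix an integer $R$. Let $\mathcal K$ be the family of sets $K\subset M$ such that $1\le|K|\le R$ and $m+|K|$ is even. Let $X_R$ be the number of $K\in\mathcal K$ with $U(\boldsymbol\lambda_K)=0$.

(i) First, we compare $X$ with $X_R$. For $k\le R$, only $O(m^{k-1})$ members of $\Omega$ have excess $k$ and a component larger than $2$. By Lemma 5, each has $U=0$ with probability $O(m^{-k})$. Together with (6), this gives

$$\limsup_{m\to\infty}\mathbb E[X-X_R]\le\sum_{k>R}w_ke^{k(|\xi_0|+1)}. \tag{7}$$

The right side tends to zero as $R\to\infty$. In particular, the assertion about $\{1,2\}^m$ follows.

(ii) Next, we consider a single random order. For $i\in K\in\mathcal K$, let $C_{K,i}$ be the event that the $\boldsymbol\lambda_K$-weights before and after $i$ are equal. This is the event that $i$ covers $W$, in the terminology of Lemma 5. The events $C_{K,i}$, $i\in K$, therefore partition the event that $\boldsymbol\lambda_K$ does not halve the order, and each has probability at most $1/m$. By the lower bound in Lemma 5,

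$$\Pr(C_{K,i})=\frac1m+O(m^{-2}). \tag{8}$$

Let $h$ be the position of $i$. Put $\sigma_l\equiv1$ if $l$ precedes $i$, and $\sigma_l\equiv-1$ if $l$ follows $i$. Then $C_{K,i}$ is the event

$$2h-m-1+\sum_{l\in K\setminus\{i\}}\sigma_l=0. \tag{9}$$

It confines $i$ to $O(1)$ positions near the middle. Hence

$$\Pr(C_{K,i}\cap C_{K',i'})=O(m^{-2})\qquad(i\ne i'). \tag{10}$$

Now let $K\ne K'$ and $i\in K\cap K'$, and put $Q\equiv(K\cup K')\setminus\{i\}$. For each choice of the signs on $Q$, at most one position $h$ satisfies (9). That position and those signs occur together with probability $2^{-|Q|}/m+O(m^{-2})$. If (9) holds for both $K$ and $K'$, then

$$\sum_{l\in K\setminus K'}\sigma_l=\sum_{l\in K'\setminus K}\sigma_l .$$

This is a nontrivial linear equation, so at most half of the choices of signs satisfy it. Therefore

$$\Pr(C_{K,i}\cap C_{K',i})\le\frac1{2m}+O(m^{-2}). \tag{11}$$

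(iii) Finally, we compute the factorial moments of $X_R$. Fix $r$, take distinct $K_1,\dots,K_r\in\mathcal K$, and put $v\equiv|K_1\cup\dots\cup K_r|$. Let $\eta$ be the probability that at least one of $\boldsymbol\lambda_{K_1},\dots,\boldsymbol\lambda_{K_r}$ fails to halve a random order. This tuple contributes $(1-\eta)^n$ to the $r$th factorial moment.

If the sets are pairwise disjoint, then (8) and (10) give $\eta=v/m+O(m^{-2})$. Since $n/m^2\to0$, the contribution is $(1+o(1))(\alpha/m)^v$. The number of disjoint tuples with sizes $k_1,\dots,k_r$ is $(1+o(1))m^v/(k_1!\cdots k_r!)$.

If some index belongs to two of the sets, then (8), (10) and (11) give $\eta\ge(v+\frac12)/m-O(m^{-2})$. The contribution is then $O(m^{-v-1/2})$. For each $v$ there are $O(m^v)$ tuples, so these tuples contribute $o(1)$ in total.

Thus the $r$th factorial moment of $X_R$ tends to $\gamma_R^{\,r}$, where

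$$\gamma_R\equiv\sum_{1\le k\le R,\ m+k\text{ even}}\frac{\alpha^k}{k!}.$$

By the method of moments, $X_R\to\mathrm{Poisson}(\gamma_R)$. As $R\to\infty$, $\gamma_R$ tends to $\sinh\alpha$ for odd $m$ and to $\cosh\alpha-1$ for even $m$. With (7), this proves (a). □

We now determine the dimension itself. No upper bound on the growth of $n$ is needed.

**Theorem 4.** *Let $D$ be random as above, and let $m\to\infty$ through odd numbers.*

(a) *If $\xi\to-\infty$, then whp $\dim E(D)=n-c(D)=n$.*

(b) *If $\xi\to\infty$, then whp $\dim E(D)=n-c(D)<n$.*

(c) *If $\xi\to\xi_0\in\boldsymbol R$ and $\alpha\equiv e^{-\xi_0}$, then whp $\dim E(D)\in\{n-1,n\}$, and*

$$\Pr(\dim E(D)=n)\to1-e^{-\sinh\alpha},\qquad \Pr(\dim E(D)>n-c(D))\to e^{-\alpha}-e^{-\sinh\alpha}>0 .$$

*Proof.* The vector $(c_1,\dots,c_m)$ is multinomial, with $n$ trials and equal cell probabilities. We use a standard occupancy estimate. Let $v=v(m)$ be an integer with $0\le v\le\mu=O(\log m)$. The multinomial formula gives

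$$\Pr(c_1=v)=(1+o(1))\frac{e^{-\mu}\mu^v}{v!},\qquad \Pr(c_1=c_2=v)=(1+o(1))\Bigl(\frac{e^{-\mu}\mu^v}{v!}\Bigr)^2 .$$

Chebyshev's inequality, applied to the number of $i$ with $c_i=v$, shows that for such $v$,

$$e^{-\xi}\mu^v/v!\to\infty\quad\Longrightarrow\quad c(D)\le v\ \text{ whp}. \tag{12}$$

Assertion (a) follows from (12) with $v=0$ and Theorem 2.

In case (c), (12) with $v=1$ gives $c(D)\le1$ whp, so whp $\dim E(D)\ge n-1$. The first limit follows from Theorem 3. Up to an event of vanishing probability, $\dim E(D)>n-c(D)$ means that $c(D)\ge1$ and $N(D)\ge1$. Now $N(D)=0$ implies $c(D)\ge1$. Also, $\Pr(c(D)\ge1)\to e^{-\alpha}$ by (1) and the Poisson limit of $X_1$ in the preceding proof. Subtracting $\Pr(N(D)=0)$ gives the second limit.

It remains to prove (b). We may assume $\xi>0$. Since $\Pr(c(D)=0)\le me^{-\mu}=e^{-\xi}$, whp $c(D)\ge1$. Put $\psi(y)\equiv y\log(e\mu/y)$ and $\psi(0)\equiv0$. On $[0,\mu]$, the function $\psi$ increases and satisfies $\psi(y)\ge y$. Let $u$ be the largest integer in $[0,\mu]$ with $\psi(u)\le1.1\xi$. Then $u\le1.1\xi$.

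(i) First, we show that whp $c(D)\le u+1$. This is clear if $u+1>\mu$, because $c(D)\le\mu$. Otherwise, $v\equiv u+1$ satisfies

$$\mu=\psi(\mu)\ge\psi(v)>1.1(\mu-\log m),$$

and hence $\mu<11\log m$. From $v!\le e\sqrt v\,(v/e)^v$ we obtain

$$\frac{e^{-\xi}\mu^v}{v!}\ge\frac{e^{\psi(v)-\xi}}{e\sqrt v}\ge\frac{e^{\xi/10}}{e\sqrt{1.1\xi+1}}\to\infty ,$$

so (12) applies.

(ii) Next, we show that whp every $\boldsymbol\lambda\in\Omega$ with excess $k\ge3$ has $U(\boldsymbol\lambda)>u$. Put $\kappa\equiv k\theta_k\mu$. Then $u\le\kappa\le k\mu$, and the binomial variable $U(\boldsymbol\lambda)$ has mean at least $\kappa$. The Chernoff bound gives

$$\Pr(U(\boldsymbol\lambda)\le u)\le e^{-\kappa}\Bigl(\frac{e\kappa}u\Bigr)^u\le e^{-\kappa}e^{\psi(u)+u\log k}\le e^{-\kappa}e^{1.1\xi(1+\log k)},$$

where $(e\kappa/u)^u$ is read as $1$ if $u=0$. For $k\ge3$ we have $1.1(1+\log k)\le0.8k$. By (6) and $\theta_k\ge0.9$, the expected number of such vectors with $U(\boldsymbol\lambda)\le u$ is at most

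$$\sum_{k\ge3}w_ke^{-k\xi/10}\to0 .$$

(iii) Finally, assume the conclusions of (i), (ii) and Lemma 6, and suppose that some $\boldsymbol\lambda>\boldsymbol 0$ has $U(\boldsymbol\lambda)<c(D)$. Then $U(\boldsymbol\lambda)\le u\le\mu$, so after scaling $\boldsymbol\lambda\in\Omega$. Its excess is odd, and by (ii) it equals $1$. Thus $\boldsymbol\lambda=\boldsymbol\lambda_{\{i\}}$ for some $i$, and (1) gives $U(\boldsymbol\lambda)\ge c(D)$, a contradiction. Hence $\min U=c(D)$, and Lemma 1 completes the proof. □

We close with examples. The demand points used in [14] are $\boldsymbol d_1=(3,0,4)^T$, $\boldsymbol d_2=(4,2,0)^T$, $\boldsymbol d_3=(2,1,3)^T$, $\boldsymbol d_4=(0,4,5)^T$ and $\boldsymbol d_5=(1,5,2)^T$. Here $(c_1,\dots,c_5)=(0,1,2,0,0)$, and $E(D)$ contains the full box

$$S^*(\boldsymbol\lambda_{\{1\}})=[2,3]\times[1,2]\times[3,4].$$

By Theorem 2, a set in general position in $\boldsymbol R^3$ can fail to have a full box in its efficient set only if $m=3$. This happens for $(0,1,2)^T$, $(1,2,0)^T$, $(2,0,1)^T$. For random demand points with odd $m\to\infty$ and $n=\lfloor m\log m\rfloor$, the efficient set has an interior point with limiting probability $1-e^{-\sinh1}\approx0.691$. Doubling a single weight produces one with limiting probability only $1-e^{-1}\approx0.632$.

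**5. Conclusions.** We studied the dimension of $E(D)$ for demand points in general position in $\boldsymbol R^n$. First, we showed that it is $n$ for even $m$, and that its least value for odd $m$ is $n-\lfloor n/m\rfloor$. Next, we proved that weights which halve at least $99$ percent of all orders are, up to scale, integers with small excess. Finally, we treated random demand points with independent, continuously distributed coordinates as $m\to\infty$. For odd $m$, the interior of $E(D)$ disappears at $n=m\log m+O(m)$, and outside this range the dimension is whp $n-c(D)$. Inside the range, the number of full boxes has a Poisson limit. Its mean is $\sinh\alpha=\alpha+\alpha^3/3!+\cdots$, where the term $\alpha^k/k!$ comes from doubling the weights of exactly $k$ demand points. The limit theorems do not cover fixed $m$ or dependent coordinates.
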